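Claude

*Autonomous unpublished manuscript*

A SHORT PROOF OF THE CONNECTEDNESS OF THE EFFICIENT SET FOR SEMISTRICTLY QUASICONCAVE MAXIMIZATION PROBLEMS

ABSTRACT. A short, self-contained proof is given that continuous, semistrictly quasiconcave objectives on a compact, convex subset of $R^k$ have a connected efficient set. The theorem is due to Daniilidis, Hadjisavvas and Schaible for three objectives, and to Benoist for any finite number. The proof uses only line segments and a nested sequence of compact sets. It also extends to infinite families of such objectives.

KEY WORDS. Vector maximization, semistrict quasiconcavity, efficient set, connectedness, nested sections.

## 1. Introduction

This paper concerns the problem

$$\max_{x \in S} F(x) = (f_1(x), \dots, f_n(x)), \tag{1}$$

in which the objectives $f_i$ are continuous on a nonempty, compact, convex set $S \subseteq R^k$. The question is whether the set $E$ of its efficient solutions is connected.

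The answer is positive for concave objectives (Ref.1), but it can be negative for quasiconcave ones (Ref.2). Semistrictly quasiconcave objectives lie between these two classes. For them, Schaible proved connectedness when $n=2$ (Ref.3). For $n=3$, Choo, Schaible and Chew obtained connectedness of the closure of $F(E)$ (Ref.4), and Daniilidis, Hadjisavvas and Schaible obtained that of $E$ itself (Ref.5). The proof in Ref.5 assembles $F(E)$ from three connected pieces and a family of curves. It relies on the structure of bicriteria frontiers, on the lower semicontinuity of parametric efficient frontiers, and on a theorem that transfers connectedness from $F(E)$ to $E$.

Benoist then settled the case of arbitrary finite $n$, through a long study of a class of sets in the objective space (Ref.6). His theorem is the closest predecessor of this paper. Later work established a stronger property, contractibility of the efficient frontier (Refs.7-9). To reach connectedness of $E$ by that route, one must construct a contraction of $F(E)$, prove it continuous, and return from $F(E)$ to $E$. (Refs.6-9 are described from recollection; their full texts were not at hand.)

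We give a direct argument in $S$, which is the same for every $n$. It needs no bicriteria theory and no continuity theorem for parametric problems. No map onto the frontier is constructed, and no transfer theorem is used. Apart from elementary topology, everything required is proved below.

Several ingredients are borrowed. The two lemmas of Section 2 are standard. Moving along a segment to gain strict inequalities is a familiar device, used for example in Lemma 2.2 of Ref.5, and the function (3) is the usual Chebyshev scalarization. Lemma 3.2 adapts a classical exercise: a compact metric space is connected if each closed ball is the closure of the corresponding open ball. The final nesting follows the usual proof of Baire's theorem. What we add is the application of these devices to a separation of $E$.

## 2. Notation and Relevant Results

Inequalities between vectors are componentwise. For $x,y\in S$, put $(x,y)=\{\lambda x+(1-\lambda)y : 0<\lambda<1\}$. The closure of a set $A$ is written $\operatorname{cl}A$, and $d(x,A)$ is the Euclidean distance from $x$ to $A$.

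The standing assumptions are that $S\subseteq R^k$ is nonempty, compact and convex, and that each $f_i$ is continuous and *semistrictly quasiconcave*. The latter means that, for $x,y\in S$,

$$f_i(x)<f_i(y) \ \text{ and } \ z\in(x,y) \quad\Longrightarrow\quad f_i(x)<f_i(z). \tag{2}$$

We say that $y\in S$ *dominates* $x\in S$ if $F(x)\le F(y)$, equality being allowed. Thus $x$ is *efficient* if $F(y)=F(x)$ for every $y$ that dominates $x$.

We recall two known facts, with their proofs; see Ref.10 and Ref.11, respectively.

**Lemma 2.1** *If $x,y\in S$ and $z\in(x,y)$, then $f_i(z)\ge\min\{f_i(x),f_i(y)\}$ for every $i$.*

**Proof.** In view of (2), we need only exclude $f_i(z)<f_i(x)=f_i(y)$. In that case continuity gives $w\in(x,z)$ with $f_i(z)<f_i(w)<f_i(y)$. Since $z\in(w,y)$, this contradicts (2). ■

A *section* is a set of the form

$$S(p)=\{x\in S : F(x)\ge p\},\qquad p\in R^n.$$

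Sections are compact, and by Lemma 2.1 they are convex. The set $S$ is a section, and so is the intersection of two sections. A section that contains $x$ contains every point dominating $x$.

**Lemma 2.2** *Every $x\in S$ is dominated by an efficient point.*

**Proof.** Let $e$ maximize $\sum_i f_i$ over the nonempty compact set $S(F(x))$. If $y$ dominates $e$, then $y\in S(F(x))$, so $\sum_i f_i(y)\le\sum_i f_i(e)$. Hence $F(y)=F(e)$. ■

## 3. The Main Result

Suppose that $E$ is not connected. Then $E=A\cup B$, where $A$ and $B$ are nonempty, disjoint and closed relative to $E$. Define

$$A^*=\{x\in S : x \text{ is dominated by some point of } \operatorname{cl}A\},$$

and define $B^*$ in the same way.

The plan is as follows. We check that no efficient point lies in both $A^*$ and $B^*$. We then show that a section meeting $A$ and $B$ can be shrunk into any neighborhood of $A^*$, or of $B^*$, while it still meets $A$ and $B$. Shrinking alternately towards the two sets produces an efficient point in both.

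**Lemma 3.1** *The sets $A^*$ and $B^*$ are compact, and $A^*\cap B=B^*\cap A=\varnothing$.*

**Proof.** By symmetry it suffices to treat $A^*$. It is compact because it is a projection of the compact set $\{\langle x,z\rangle\in S\times\operatorname{cl}A : F(x)\le F(z)\}$.

Let $b\in B$. Since $b$ is efficient, $F$ equals $F(b)$ throughout $S(F(b))$, and so $S(F(b))\subseteq E$. This section is convex, hence connected, and it contains $b$. It therefore lies in $B$, which is disjoint from $\operatorname{cl}A$. Thus no point of $\operatorname{cl}A$ dominates $b$, that is, $b\notin A^*$. ■

The next lemma is the main step.

**Lemma 3.2** *Let $K$ be a section that meets both $A$ and $B$, and let $\varepsilon>0$. Then some section $K'\subseteq K$ meets both $A$ and $B$ and satisfies $d(x,A^*)<\varepsilon$ for all $x\in K'$. The same statement holds with $B^*$ in place of $A^*$.*

**Proof.** Again it suffices to treat $A^*$. Fix $a\in K\cap A$ and put

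$$g(x)=\max_i\,\bigl(f_i(a)-f_i(x)\bigr). \tag{3}$$

The function $g$ is continuous and $g(a)=0$. Also $g\ge0$ on $S$, because $a$ is efficient. Let

$$r=\inf\{g(b) : b\in K\cap B\}.$$

We claim that

$$x\in K \ \text{ and } \ g(x)\le r \quad\Longrightarrow\quad x\in A^*. \tag{4}$$

Take such an $x$. If $r=0$, then $x$ dominates $a$, so $F(x)=F(a)$ and $x\in A^*$.

Now let $r>0$, and let $z\in(a,x)$. Then $z\in K$ by convexity. For each $i$ there are two possibilities.

- If $f_i(x)<f_i(a)$, then (2) gives $f_i(z)>f_i(x)\ge f_i(a)-r$.
- If $f_i(x)\ge f_i(a)$, then Lemma 2.1 gives $f_i(z)\ge f_i(a)>f_i(a)-r$.

Hence $g(z)<r$. By Lemma 2.2, some $e\in E$ dominates $z$. Then $e\in K$ and $g(e)\le g(z)<r$, so $e\notin B$ by the definition of $r$. Therefore $e\in A$ and $z\in A^*$. Since $A^*$ is closed, letting $z$ tend to $x$ proves (4).

By (4), we have $g>r$ on the compact, possibly empty, set $C=\{x\in K : d(x,A^*)\ge\varepsilon\}$. So there is $t>r$ such that $g>t$ on $C$. Put

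$$K'=\{x\in K : g(x)\le t\}=K\cap S\bigl(F(a)-(t,\dots,t)\bigr).$$

This section contains $a$, meets $B$ because $t>r$, and is disjoint from $C$. ■

**Theorem 3.1** *Let $S\subseteq R^k$ be nonempty, compact and convex, and let $f_1,\dots,f_n$ be continuous and semistrictly quasiconcave on $S$. Then the efficient set $E$ of (1) is connected.*

**Proof.** Otherwise, take $A$ and $B$ as above. Starting from $K_0=S$, apply Lemma 3.2 repeatedly to obtain sections $K_0\supseteq K_1\supseteq K_2\supseteq\cdots$, each meeting $A$ and $B$, such that for $m\ge1$ and $x\in K_m$,

$$d(x,A^*)<1/m \ \text{ if } m \text{ is odd},\qquad d(x,B^*)<1/m \ \text{ if } m \text{ is even}.$$

These nested, nonempty, compact sets have a common point. By Lemma 2.2, that point is dominated by some $e\in E$, which then also lies in every $K_m$. As $A^*$ and $B^*$ are closed, $e\in A^*\cap B^*$. By Lemma 3.1, $e$ belongs neither to $B$ nor to $A$, a contradiction. ■

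The case $n=3$ is the main theorem of Ref.5. With a small addition, the same argument removes the restriction to finitely many objectives.

**Corollary 3.1** *Let $S\subseteq R^k$ be nonempty, compact and convex, and let $F=(f_i)_{i\in I}$ be any nonempty family of continuous, semistrictly quasiconcave functions on $S$. Then the efficient set for the componentwise order is connected.*

**Proof.** The efficient set depends only on the domination relation. The complement of this relation in $S\times S$ is the union of the relatively open sets $\{\langle x,y\rangle : f_i(x)>f_i(y)\}$. Since $S\times S$ has a countable base, countably many of them have the same union. We may therefore take $I=\{1,2,\dots\}$, repeating objectives if necessary. After multiplying the objectives by positive constants, we may also assume that $|f_i|\le2^{-i}$ on $S$.

Define sections $S(p)$ for all real sequences $p$, and replace the maximum in (3) by a supremum. Finiteness of the family was used above for three facts only: continuity of $\sum_i f_i$, continuity of $g$, and the inequality $g(z)<r$ in Lemma 3.2. All three remain true.

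- The series $\sum_i f_i$ converges uniformly.
- The function $g$ is the uniform limit, as $N\to\infty$, of the continuous functions $\max\{0,\,f_1(a)-f_1,\dots,f_N(a)-f_N\}$.
- When $r>0$, the numbers $f_i(a)-f_i(z)$ are all less than $r$ and tend to $0$, so their supremum is less than $r$.

The preceding proofs therefore apply. ■

## 4. Conclusion

For continuous, semistrictly quasiconcave objectives on a compact, convex subset of $R^k$, connectedness of the efficient set follows from one shrinking lemma and the intersection property of nested compact sets. Beyond supplying quasiconcavity, condition (2) is used exactly once, to obtain the strict inequality $g(z)<r$ in Lemma 3.2. The number of objectives plays no role.

The argument proves connectedness only. It does not construct paths in $E$, and it does not replace the contractibility results of Refs.7-9.
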